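\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathbb B}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\DY}{\mathrm{DY}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Davis--Yin Splitting Without Weak Convexity: Saddle Point Avoidance and Its Exact Parameter Thresholds}
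\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Davis--Yin method is known to avoid strict saddle points when the nonsmooth term is weakly convex, the Hessians of the smooth terms commute, and the iteration is heavily damped. We prove avoidance with none of these hypotheses. The nonsmooth term may be any lower semicontinuous function, and the conclusion holds simultaneously for all selections of its set-valued proximal operator. We identify the exact threshold on the product of the damping and relaxation parameters: below it avoidance holds for every problem, and above it avoidance fails for some problem. We also show that the stepsize bound $1/(L_f+L_h)$ cannot be enlarged, however strong the damping. As a consequence, on generic level-bounded semialgebraic problems, the method converges to a local minimiser from almost every initial point.
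\end{abstract}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{problem}
\min_{x\in\R^d}\ \varphi(x):=f(x)+g(x)+h(x),
\end{equation}
in which $f$ and $h$ have Lipschitz continuous gradients, with constants $L_f$ and $L_h$, and $g:\R^d\to\R\cup\{+\infty\}$ is proper and lower semicontinuous. Common choices of $g$ are the $\ell_0$ and rank penalties, the $\ell_p$ penalty with $0<p<1$, and indicator functions of nonconvex sets. These functions are not weakly convex, and their proximal operators are set-valued.

We study the Davis--Yin (DY) method \cite{DY} in the damped form introduced by Atenas \cite{Atenas}. Its parameters are a stepsize $\gamma>0$, a relaxation parameter $\lambda>0$ and a damping parameter $\alpha\in(0,1]$. Starting from $x^0\in\R^d$, it iterates
\begin{equation}\label{DDY}\tag{D-DY}
\left\{\begin{array}{rcl}
z^k&=&x^k+\gamma\nabla f(x^k),\\
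y^k&\in&\prox_{\gamma g}\big(2x^k-z^k-\gamma\nabla h(x^k)\big),\\
x^{k+1}&=&(1-\alpha)x^k+\alpha\prox_{\gamma f}\big(z^k+\lambda(y^k-x^k)\big).
\end{array}\right.
\end{equation}
Any sequence $(x^k)_{k\ge0}$ obtained in this way is called a \emph{shadow sequence}. The choice $\alpha=1$ gives the usual DY method, $h=0$ gives the Douglas--Rachford (DR) method, and $f=0$ gives the relaxed forward-backward (FB) method.

Our starting point is \cite[Theorem 3]{Atenas}. Let $f$ and $h$ be $C^2$, let $\gamma(L_f+L_h)<1$, and let $\varphi$ have the strict saddle property. That theorem states that, for almost every $x^0$, the shadow sequence can only converge to a local minimiser, provided three further hypotheses hold.
\begin{enumerate}
\item[(H1)] The function $g$ is $\rho_g$-weakly convex and $\gamma\rho_g<1$.
\item[(H2)] At every strict saddle, $\nabla^2f$ commutes with $\nabla^2h$ and leaves the tangent space of the active manifold invariant.
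\item[(H3)] $\alpha<1$ and $\alpha L_2<1$, where
\[
L_2=(1+\gamma L_f+\lambda L_1)\max\Big\{1,\frac{\gamma L_f}{1-\gamma L_f}\Big\}+\lambda L_1+\gamma L_f,\qquad
L_1=1+\frac{1+\gamma(L_f+L_h)}{1-\gamma\rho_g}.
\]
\end{enumerate}
Hypothesis (H3) forces $\alpha\lambda<1/4$, and the range it allows shrinks to nothing as $\gamma\rho_g\to1$. We remove (H1) and (H2), and we replace (H3) by the exact condition.

\medskip\noindent\emph{Related work.} Randomly initialised first-order methods avoid strict saddles of smooth functions \cite{Lee}. Liu and Yin \cite{LiuYin} proved this for the FB and DR methods with $C^2$ data. Davis and Drusvyatskiy \cite{DD} introduced active strict saddles and treated damped proximal methods for weakly convex functions, and \cite{Atenas} builds on their work. In the smooth theory, invertibility of the iteration map has been relaxed in \cite{CJR,MB1}, and variable stepsizes are covered in \cite{MB2}. For nonsmooth problems, \cite{DDJ} obtains avoidance from injected noise, and \cite{QMMZ} treats a stochastic proximal method with a convex nonsmooth term. The closest deterministic result without weak convexity that we know is \cite{BHWY}, on damped reweighted algorithms for separable penalties. Those algorithms replace the penalty by convex models, so their iteration maps remain single-valued. Convergence of the DR and DY methods to stationary points without weak convexity of $g$ is studied in \cite{TP,BZ,ALT,AS}.

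\medskip\noindent\emph{Novelty.} We define a number $\tau^\star$ through a minimisation over three discs in the plane, and prove the following for $\gamma(L_f+L_h)<1$.
\begin{enumerate}
\item[(a)] If $\alpha\lambda<\tau^\star$, strict saddles are avoided almost surely, for arbitrary lower semicontinuous $g$ and without (H2). The initial points attracted by saddles of index at least $j$ form a countably $(d-j)$-rectifiable set (Theorem~\ref{t:escape}). The range $\alpha\lambda<\tau^\star$ contains (H3), and includes the unmodified method $\alpha=\lambda=1$ when $f$ is strongly convex and $\gamma$ is small (Proposition~\ref{p:values}).
\item[(b)] If $\alpha\lambda>\tau^\star$, and the given constants allow $\varphi$ to be nonconvex, then avoidance fails for some problem with these constants (Theorem~\ref{t:sharp-tau}). For a fixed problem and a fixed $\lambda$, however, it fails for at most countably many $\alpha$ (Theorem~\ref{t:escape}).
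\end{enumerate}
The stepsize bound is sharp as well. If $L_f,L_h>0$ and $\gamma(L_f+L_h)>1$, a strict saddle can attract a whole neighbourhood of itself, no matter how small $\alpha\lambda$ is (Theorem~\ref{t:sharp-gamma}).

Without (H1), the iteration map may be set-valued at the saddle itself, so the centre-stable manifold theorem does not apply to it. We work instead with a smooth \emph{relation} that contains all nearby iterations. Invariant manifolds of relations go back to McGehee and Sander \cite{MS} and Chaperon \cite{Chaperon}; we prove the version we need by the classical cone argument. Hypothesis (H2) is removed by an inertia argument in the spirit of Ostrowski and Schneider \cite{OS}.

\medskip\noindent\emph{Structure of the paper.} Section~\ref{s:prelim} fixes the terminology. Section~\ref{s:maps} introduces the solution maps and the threshold $\tau^\star$. Convergence of shadow sequences is the subject of Section~\ref{s:conv}, and the avoidance theorem is proved in Section~\ref{s:avoid}. Section~\ref{s:sharp} contains the counterexamples, and Section~\ref{s:conclusion} closes the paper.

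\section{Notation and Preliminaries}\label{s:prelim}

A function is $L$-smooth if its gradient is $L$-Lipschitz, and level-bounded if its sublevel sets are bounded. A function $\phi$ is $\rho$-weakly convex if $\phi+\frac\rho2\|\cdot\|^2$ is convex. We allow $\rho=+\infty$, which imposes no condition. A lipeomorphism is a Lipschitz bijection with a Lipschitz inverse. A set is \emph{countably $n$-rectifiable} if it is a countable union of Lipschitz images of subsets of $\R^n$. For $n<d$, such a subset of $\R^d$ is Lebesgue null. ``Definable'' refers to a fixed o-minimal structure on the real field \cite{vdDM}; semialgebraic functions are the basic example.

For a vector $u$ and reals $\beta_1\le\beta_2$, the closed ball with diameter $[\beta_1u,\beta_2u]$ is
\[
\B_u[\beta_1,\beta_2]:=\{p:\ \langle p-\beta_1u,\,p-\beta_2u\rangle\le0\}.
\]
If $\phi$ is differentiable and both $\phi-\frac{\beta_1}2\|\cdot\|^2$ and $\frac{\beta_2}2\|\cdot\|^2-\phi$ are convex, then cocoercivity gives
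\begin{equation}\label{secant}
\nabla\phi(x)-\nabla\phi(\tilde x)\in\B_{x-\tilde x}[\beta_1,\beta_2]\qquad\text{for all }x,\tilde x.
\end{equation}

\subsection{Variational Analysis}

We write $\prox_{\gamma\phi}(w):=\argmin_y\{\phi(y)+\frac1{2\gamma}\|y-w\|^2\}$. The regular subdifferential $\hat\partial\phi(x)$ at $x\in\dom\phi$ consists of the vectors $v$ with $\phi(y)\ge\phi(x)+\langle v,y-x\rangle+o(\|y-x\|)$ as $y\to x$. We call $x$ \emph{stationary} if $0\in\hat\partial\phi(x)$. For weakly convex functions with finite $\rho$, the regular and limiting subdifferentials agree. Two known results are used below.

\emph{Mignot's theorem} \cite{Mignot}. Let $\psi:\R^d\to\R$ be convex. For almost every $w$, the set $\partial\psi(w)$ is a singleton $\{y\}$, and there is a matrix $J$ such that $\sup_{y'\in\partial\psi(w')}\|y'-y-J(w'-w)\|=o(\|w'-w\|)$ as $w'\to w$.

\emph{The Kurdyka--{\L}ojasiewicz inequality} \cite{BDLS}. Let $\phi$ be proper, lower semicontinuous and definable, let $E$ be a bounded set, and let $\phi_\infty\in\R$. There are $\varepsilon>0$ and a concave increasing $C^1$ function $\chi:(0,\varepsilon)\to(0,+\infty)$ such that
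\begin{equation}\label{KL}
\chi'(\phi(w)-\phi_\infty)\,\|v\|\ge1\quad\text{whenever }w\in E,\ \ 0<\phi(w)-\phi_\infty<\varepsilon,\ \ v\in\hat\partial\phi(w).
\end{equation}

\subsection{Active Manifolds}

Let $\bar x$ be a stationary point of $\varphi$. A set $\M\ni\bar x$ is an \emph{active manifold} at $\bar x$ if the following hold.
\begin{enumerate}
\item[(i)] Near $\bar x$, the set $\M$ is a $C^2$ manifold on which $\varphi$ is $C^2$.
\item[(ii)] If $x_n\to\bar x$, $\varphi(x_n)\to\varphi(\bar x)$ and $\hat\partial\varphi(x_n)\ni v_n\to0$, then $x_n\in\M$ for all large $n$.
\end{enumerate}
This is the identification property of \cite[Definition 4.6]{DIL}, written with regular subgradients. It follows from the sharpness condition required in \cite{DD,Atenas}.

Let $\T$ be the tangent space of $\M$ at $\bar x$. Let $\Gamma$ be a $C^2$ parametrisation of $\M$ near $\bar x$, defined near $0\in\T$, with $\Gamma(0)=\bar x$ and $\nabla\Gamma(0)\eta=\eta$ for $\eta\in\T$. For $u$ near $0$,
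\begin{equation}\label{chain}
\nabla(\varphi\circ\Gamma)(u)=\nabla\Gamma(u)^\top v\qquad\text{for all }v\in\hat\partial\varphi(\Gamma(u)).
\end{equation}
In particular $\nabla(\varphi\circ\Gamma)(0)=0$, so the Hessian $\nabla^2_\M\varphi(\bar x):=\nabla^2(\varphi\circ\Gamma)(0)$ does not depend on $\Gamma$. We call $\bar x$ a \emph{strict saddle of index at least $j\ge1$} if this Hessian has at least $j$ negative eigenvalues for some active manifold. A \emph{strict saddle} is one of index at least $1$. The function $\varphi$ has the \emph{strict saddle property} if each stationary point is a local minimiser or a strict saddle. Strict saddles and the strict saddle property in the sense of \cite{DD,Atenas} are special cases.

The next lemma is essentially due to Drusvyatskiy, Ioffe and Lewis \cite[Section 4]{DIL}. We include a proof adapted to our definitions.

\begin{lemma}\label{l:generic}
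If $\varphi$ is proper, lower semicontinuous and definable, then $\varphi_v:=\varphi-\langle v,\cdot\rangle$ has the strict saddle property for almost every $v\in\R^d$.
\end{lemma}

\begin{proof}
Partition $\dom\varphi$ into finitely many definable $C^2$ manifolds $\M_i$ on which $\varphi$ is $C^2$. Let $\Lambda_i$ be the set of pairs $(x,v)$ such that $x\in\M_i$ is a critical point of $\varphi_v|_{\M_i}$. It is a definable $C^1$ manifold of dimension $d$, and it contains every $(x,v)$ with $x\in\M_i$ and $v\in\hat\partial\varphi(x)$. Its frontier $\overline{\Lambda_i}\setminus\Lambda_i$ has dimension less than $d$. By this fact and Sard's theorem, almost every $v$ lies outside the projections of all the frontiers and is a regular value of all the projections $\Lambda_i\ni(x,v)\mapsto v$.

Fix such a $v$ and a stationary point $\bar x\in\M_i$ of $\varphi_v$. Suppose that $x_n\to\bar x$ and $\hat\partial\varphi_v(x_n)\ni v_n\to0$. If $x_n\in\M_l$ infinitely often, then $(\bar x,v)\in\overline{\Lambda_l}$, hence $(\bar x,v)\in\Lambda_l$ and $l=i$. Thus $\M_i$ is active. If $\eta$ is in the kernel of $\nabla^2_{\M_i}\varphi_v(\bar x)$, then $(\eta,0)$ is tangent to $\Lambda_i$, so $\eta=0$ by regularity. Therefore $\bar x$ is a strict saddle or a local minimiser of $\varphi_v|_{\M_i}$.

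In the second case, suppose that $x_n\to\bar x$ with $\varphi_v(x_n)<\varphi_v(\bar x)$, and put $r_n=\|x_n-\bar x\|$. By stationarity, $\varphi_v\ge\varphi_v(\bar x)-\varepsilon_nr_n$ on the closed ball of centre $x_n$ and radius $r_n$, with $\varepsilon_n\to0$. Let $x_n'$ minimise $\varphi_v+\varepsilon_nr_n^{-1}\|\cdot-x_n\|^2$ over this ball. Then $\varphi_v(x_n')<\varphi_v(\bar x)$ and $x_n'$ is interior, so $\varphi_v$ has a regular subgradient of norm at most $2\varepsilon_n$ at $x_n'$. By the previous paragraph, $x_n'\in\M_i$ for large $n$, a contradiction. Hence $\bar x$ is a local minimiser of $\varphi_v$.
\end{proof}

\section{The Solution Maps and the Relaxation Threshold}\label{s:maps}

\begin{assumption}\label{ass}
The data of \eqref{problem} and the stepsize satisfy the following.
\begin{enumerate}
\item[(i)] $f$ is $L_f$-smooth, $h$ is $L_h$-smooth, and $f-\frac{\sigma_f}2\|\cdot\|^2$ is convex for some $\sigma_f\in[-L_f,L_f]$.
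\item[(ii)] $g$ is proper, lower semicontinuous and $\rho_g$-weakly convex for some $\rho_g\in[0,+\infty]$.
\item[(iii)] $\varphi$ is bounded below, and $\gamma(L_f+L_h)<1$.
\end{enumerate}
\end{assumption}

The choices $\sigma_f=-L_f$ and $\rho_g=+\infty$ are always available, so these two constants only record optional information. We abbreviate
\[
m:=\gamma\sigma_f,\quad a:=\gamma L_f,\quad b:=\gamma L_h,\quad\theta:=\max\{0,1-\gamma\rho_g\},\quad\tau:=\alpha\lambda.
\]
The maps $Z:=I+\gamma\nabla f$ and $W:=I-\gamma\nabla(f+h)$ are lipeomorphisms, and $\prox_{\gamma f}=Z^{-1}$. Put $Y(x):=\prox_{\gamma g}(W(x))$. As in \cite[Proposition 1]{Atenas}, an iteration of \eqref{DDY} can be written without $z^k$. It is a quadruple $(x,y,t,x^+)$, which we call a \emph{step}, such that
\begin{equation}\label{step}
y\in Y(x),\qquad Z(t)=Z(x)+\lambda(y-x),\qquad x^+=(1-\alpha)x+\alpha t.
\end{equation}
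We write $\DY(x)$ for the set of all resulting points $x^+$, and $\DY^{-1}(E):=\{x:\DY(x)\cap E\ne\emptyset\}$.

The envelope of \cite{Atenas} is the infimum over $y$ of
\[
\Psi(x,y):=(f+h)(x)+\langle\nabla(f+h)(x),y-x\rangle+g(y)+\tfrac1{2\gamma}\|y-x\|^2.
\]
We have $\gamma\Psi(x,y)=\gamma\varphi(y)+D(y,x)$, where $D$ is the Bregman distance of $\frac12\|\cdot\|^2-\gamma(f+h)$. This last function has gradient $W$, and
\begin{equation}\label{breg}
D(y,x)\ge\tfrac{1-a-b}2\|y-x\|^2.
\end{equation}

\begin{lemma}\label{l:basic}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] $Y(x)=\argmin\Psi(x,\cdot)\neq\emptyset$, and $\gamma^{-1}(W(x)-W(y))\in\hat\partial\varphi(y)$ for $y\in Y(x)$.
\item[(ii)] If $y\in Y(x)$ and $\tilde y\in Y(\tilde x)$, then $\langle y-\tilde y,W(x)-W(\tilde x)\rangle\ge\theta\|y-\tilde y\|^2$.
\item[(iii)] Let $(x_n,y_n,t_n,x_n^+)$ be steps with $x_n\to\bar x$ and $x_n^+\to\bar x$. Then $y_n\to\bar x$, $\bar x\in Y(\bar x)$, and $\bar x$ is stationary. If $\M$ is an active manifold at $\bar x$, then $y_n\in\M$ for large $n$.
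\end{enumerate}
\end{lemma}

\begin{proof}
(i) The identity follows by completing the square. A minimiser exists by \eqref{breg} and $\inf\varphi>-\infty$. The inclusion is Fermat's rule, since $\nabla_yD(y,x)=W(y)-W(x)$.

(ii) The point $y$ minimises $\gamma g+\frac12\|\cdot\|^2-\langle W(x),\cdot\rangle$, which is $\theta$-strongly convex when $\theta>0$. Compare its values at $y$ and $\tilde y$, do the same for $\tilde x$, and add the two inequalities.

(iii) By \eqref{step}, $t_n\to\bar x$, and then $y_n\to\bar x$. For every $y$,
\[
\Psi(\bar x,\bar x)=\varphi(\bar x)\le\liminf\varphi(y_n)\le\limsup\varphi(y_n)\le\limsup\Psi(x_n,y_n)\le\Psi(\bar x,y).
\]
Hence $\bar x\in Y(\bar x)$, and taking $y=\bar x$ gives $\varphi(y_n)\to\varphi(\bar x)$. The remaining claims follow from (i).
\end{proof}

We now define the threshold. The description of secants by discs is that of scaled relative graphs \cite{RHY}. Given a unit vector $u$, call a pair $(c,q)$ \emph{admissible} if
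\begin{equation}\label{cq}
c=(1-\tau)u+\alpha p_1+(1-\alpha)p_2,\qquad q=u-p_1-p_3,
\end{equation}
with $p_1,p_2\in\B_u[m,a]$ and $p_3\in\B_u[-b,b]$. Keep $\alpha$ fixed, work in $\R^2$ with $u=e:=(1,0)$, and set
\begin{equation}\label{taustar}
\begin{aligned}
\omega(\tau)&:=\min\Big\{\langle c,q\rangle+\frac\theta\tau\|c\|^2:\ (c,q)\text{ admissible}\Big\},\\
\tau^\star&:=\sup\big(\{0\}\cup\{\tau\in(0,1+m]:\ \omega(\tau)>0\}\big).
\end{aligned}
\end{equation}
The number $\tau^\star$ depends only on $(m,a,b,\theta,\alpha)$. Its value for $\theta=0$, which is valid for every $g$, is denoted by $\tau_0^\star$. Clearly $\tau_0^\star\le\tau^\star$.

\begin{lemma}\label{l:omega}
\begin{enumerate}
\item[(i)] In any dimension, admissible pairs satisfy $\langle c,q\rangle+\frac\theta\tau\|c\|^2\ge\omega(\tau)$.
\item[(ii)] On $(0,1+m]$, the function $\omega(\tau)$ has the same sign as $\tau^\star-\tau$.
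\item[(iii)] If $\sigma_f<L_h+\rho_g$, then $\theta<1-m+b$, and $\omega(\tau)<0$ for all $\tau>\tau^\star$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Project $p_1,p_2,p_3$ orthogonally onto a plane containing $u$ and $c$, after embedding $\R$ in $\R^2$ if the dimension is one. The projections remain in their balls, and $c$ and $\langle c,q\rangle$ do not change.

(ii) Fix $p_1,p_2,p_3$. We have $\langle q,e\rangle\ge1-a-b>0$ and $\langle c,e\rangle\ge1+m-\tau$. So, on $(0,1+m]$, $\langle c,q\rangle$ is strictly decreasing in $\tau$ and $\|c\|^2/\tau$ is nonincreasing. Thus $\omega$ is continuous and strictly decreasing there. Moreover $\omega(1+m)\le0$, since $p_1=p_2=me$ then gives $c=0$. The claim follows.

(iii) The first inequality is immediate in each of the cases $\theta=0$ and $\theta>0$. By (ii), only $\tau>1+m$ remains. For $p_1=p_2=me$ and $p_3=-be$, the objective in \eqref{taustar} equals $(1+m-\tau)\big(1-m+b-\theta+\theta(1+m)/\tau\big)<0$.
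\end{proof}

\begin{proposition}[Values of the threshold]\label{p:values}
\leavevmode
\begin{enumerate}
\item[(i)] Hypotheses (H1) and (H3) imply $\alpha\lambda<\tau^\star$.
\item[(ii)] For every $\alpha$, $\tau_0^\star\ge1-a/\sqrt{1-(a+b)^2}$.
\item[(iii)] $\tau_0^\star=\tau^\star=1+m$ if $\sigma_f=L_f$, and also if $L_h=0$ and $\alpha=1$.
\item[(iv)] If $\alpha=1$ and $\sigma_f=-L_f$, then
$\tau_0^\star=1-\frac12\big(\sqrt{(1+a)^2-b^2}-\sqrt{(1-a)^2-b^2}\big)$.
\item[(v)] If $\alpha=1$, $m>0$ and $b^2(m+a)^2<4ma(1-m-a)$, then $\tau_0^\star>1$. For $\sigma_f>0$, this covers all sufficiently small $\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use Lemma~\ref{l:omega}(ii) throughout. Note that $\|c-(1-\tau)e\|\le a$ and $\|q-e\|\le a+b$.

(i) Bounding the maximum in $L_2$ by its second entry gives $L_2\ge(2a+\lambda L_1)/(1-a)$. Hence $\tau L_1<1-a$, where $L_1=1+(1+a+b)/\theta$. Then $\tau<1+m$ and $\|c\|\ge1-\tau-a>\tau\|q\|/\theta$, so $\omega(\tau)>0$.

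(ii) For $\tau$ below the stated bound, the angles that $c$ and $q$ make with $e$ are at most $\arcsin\frac a{1-\tau}$ and $\arcsin(a+b)$. Their sum is less than $\pi/2$, because $a^2/(1-\tau)^2+(a+b)^2<1$.

(iii) Let $\tau<1+m$. If $m=a$, then $\langle c,q\rangle=(1+m-\tau)\langle e,q\rangle>0$. If $b=0$ and $\alpha=1$, use $\|p_1\|^2\le(m+a)\langle p_1,e\rangle-ma$. This bounds $\langle c,q\rangle$ below by an affine function of $\langle p_1,e\rangle\in[m,a]$. Its values at the endpoints are $(1-m)(1+m-\tau)>0$ and $(1-a)(1+a-\tau)>0$.

(iv) By (iii) we may assume $a>0$. Put $\kappa_\pm=\frac12\big(\sqrt{(1+a)^2-b^2}\pm\sqrt{(1-a)^2-b^2}\big)$ and $\kappa=\kappa_-$. Then $\kappa\kappa_+=a$, $\kappa^2+\kappa_+^2=1+a^2-b^2$ and $\kappa\le\kappa_+\le1$. Consequently $\kappa^2\le a\le\kappa$ and $b^2\kappa^2=(1-\kappa^2)(\kappa^2-a^2)$. For $\tau=1-\kappa$, the vector $c$ ranges over the disc $\|c-\kappa e\|\le a$, and $q=(1+\kappa)e-c-p_3$. The minimum of $\langle c,q\rangle$ subject to $\|c\|=r\in[\kappa-a,\kappa+a]$ is
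\[
\frac{(1+\kappa)(r^2+\kappa^2-a^2)}{2\kappa}-r^2-br=\frac{1-\kappa}{2\kappa}(r-r_0)^2,\qquad r_0:=\sqrt{\frac{(1+\kappa)(\kappa^2-a^2)}{1-\kappa}}.
\]
The inequalities $\kappa^2\le a\le\kappa$ give $r_0\in[\kappa-a,\kappa+a]$. Hence $\omega(1-\kappa)=0$.

(v) For $\tau=1$ we have $c=p_1$. With $r=\|p_1\|$,
\[
(m+a)\langle c,q\rangle\ge(1-m-a)r^2-b(m+a)r+ma,
\]
and this quadratic has a negative discriminant.
\end{proof}

\section{Convergence of Shadow Sequences Without Weak Convexity}\label{s:conv}

The condition $\alpha\lambda<\tau_0^\star$ by itself makes $\Psi$ a merit function. Convergence then follows along the standard lines of \cite{ABS}.

\begin{theorem}[Global convergence]\label{t:conv}
Let Assumption~\ref{ass} hold with $\alpha\lambda<\tau_0^\star$. Suppose that $f,g,h$ are definable, that $f$ and $h$ are $C^2$, and that $\varphi$ is level-bounded. Then every shadow sequence converges to a stationary point of $\varphi$.
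\end{theorem}

\begin{proof}
Consider a step with $x^+-x=\delta u$, where $\delta>0$ and $\|u\|=1$. Then $t-x^+=\frac{1-\alpha}\alpha\delta u$. By \eqref{secant}, there are $p_1,p_2,p_3$ as in \eqref{cq} such that
\begin{gather*}
\gamma(\nabla f(x^+)-\nabla f(x))=\delta p_1,\qquad\gamma(\nabla f(t)-\nabla f(x^+))=\tfrac{1-\alpha}\alpha\delta p_2,\\
\gamma(\nabla h(x^+)-\nabla h(x))=\delta p_3.
\end{gather*}
From $\tau(y-x)=\alpha(Z(t)-Z(x))$ we get $\tau(y-x^+)=\delta c$. Also $W(x^+)-W(x)=\delta q$. The three-point identity, \eqref{breg} and Lemma~\ref{l:omega} with $\theta=0$ now give
\[
D(y,x)-D(y,x^+)=D(x^+,x)+\langle W(x^+)-W(x),y-x^+\rangle\ge\tfrac{1-a-b}2\delta^2.
\]
This is trivially true for $\delta=0$ as well. Put $\Psi_k=\Psi(x^k,y^k)$ and $\delta_k=\|x^{k+1}-x^k\|$. We obtain
\begin{equation}\label{descent}
\Psi_{k+1}\le\Psi(x^{k+1},y^k)\le\Psi_k-\tfrac{1-a-b}{2\gamma}\delta_k^2.
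\end{equation}
By \eqref{breg} and level-boundedness, the sequence $(x^k,y^k)$ is bounded and $\Psi_k$ decreases to some $\Psi_\infty\in\R$.

If $\Psi_k=\Psi_\infty$ for some $k$, then $(x^k)$ is eventually constant. Otherwise, observe that
\[
v^k:=\big(\gamma^{-1}\nabla W(x^k)(x^k-y^k),\,0\big)\in\hat\partial\Psi(x^k,y^k).
\]
Since $Z$ and $W$ are $2$-Lipschitz, $\|v^k\|\le4\delta_k/(\gamma\tau)$. Apply \eqref{KL} to $\Psi$. By concavity of $\chi$ and \eqref{descent}, for large $k$,
\[
\chi(\Psi_k-\Psi_\infty)-\chi(\Psi_{k+1}-\Psi_\infty)\ge\frac{\Psi_k-\Psi_{k+1}}{\|v^k\|}\ge\frac{\tau(1-a-b)}8\,\delta_k.
\]
Thus $\sum_k\delta_k<+\infty$ and $(x^k)$ converges. Its limit is stationary by Lemma~\ref{l:basic}(iii).
\end{proof}

\section{Saddle Point Avoidance Without Weak Convexity}\label{s:avoid}

We first show that few shadow sequences can remain near a strict saddle, whatever the values of $\alpha$ and $\lambda$. We then pull these small sets back along the iteration. Only the second part involves $\tau^\star$.

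\subsection{Sequences Trapped Near a Strict Saddle}

The following example shows the local difficulty. Let $f=0$, $h(x)=x_1/\gamma$, and let $g$ be the indicator function of the unit circle in $\R^2$. Then $\bar x=(1,0)$ is a strict saddle, and $Y(\bar x)$ is the whole circle. For this reason we need a lemma on implicit recursions, of the kind studied in \cite{MS,Chaperon}.

\begin{lemma}\label{l:relation}
Let $\cR$ be a real vector space of dimension $d$. Let $\cA$ and $\cB$ be $\R^d$-valued $C^1$ maps defined near $0\in\cR$, with derivatives $A$ and $B$ at $0$. Suppose that $B-\mu A$ is invertible for some $\mu\in\C$. Then there are a subspace $\cR_s$, a linear map $K:\cR_s\to\cR_s$ of spectral radius at most $1$, and a bounded convex neighbourhood $V$ of $0$ such that:
\begin{enumerate}
\item[(i)] on $\cR_s$, the map $A$ is injective and $B=AK$;
\item[(ii)] $\cA$ is Lipschitz on $V$, and the initial terms of the sequences $(\zeta^k)_{k\ge0}\subseteq V$ that satisfy $\cA(\zeta^{k+1})=\cB(\zeta^k)$ for all $k$ form a Lipschitz image of a subset of $\cR_s$.
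\end{enumerate}
\end{lemma}

\begin{proof}
The statement is unaffected if $\cA$ and $\cB$ are composed on the left with the same linear isomorphism. The polynomial $\det(B-\mu A)$ is nonzero, so $B-\mu_0A$ is invertible for some real $\mu_0$. We may therefore assume that the maps take values in $\cR$ and that $B=I+\mu_0A$.

Split $\cR=\cR_s\oplus\cR_u$ into real $A$-invariant subspaces, where $\cR_s$ corresponds to the eigenvalues $\nu$ of $A$ with $|1+\mu_0\nu|\le|\nu|$ and $\cR_u$ to the others. On $\cR_s$, the map $A$ is invertible and $K:=A^{-1}B$ has spectral radius at most $1$. This gives (i). On $\cR_u$, the map $B$ is invertible and $N:=B^{-1}A$ has spectral radius less than $1$. After one more composition on the left, $A=I\oplus N$ and $B=K\oplus I$.

Choose norms on the two subspaces such that $\|K\|\le\kappa_1$ and $\|N\|\le\kappa_2$, where $\kappa_1>1$ and $\kappa_1\kappa_2<1$. Give $\cR$ the maximum of these norms. Fix $\varepsilon\in(0,1)$ with
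\[
\frac{\kappa_1+\varepsilon}{1-\varepsilon}<\beta:=\frac{1-\varepsilon}{\kappa_2+\varepsilon},
\]
and a ball $V$ on which $\cA-A$ and $\cB-B$ are $\varepsilon$-Lipschitz. Take two sequences as in (ii). Let $s_k$ and $u_k$ be the norms of the two components of their difference, and let $n_k=\max\{s_k,u_k\}$. Then
\[
s_{k+1}\le\kappa_1s_k+\varepsilon(n_k+n_{k+1}),\qquad u_k\le\kappa_2u_{k+1}+\varepsilon(n_k+n_{k+1}).
\]
Suppose that $u_k>s_k$. The second inequality gives $n_{k+1}\ge\beta n_k>0$. If $s_{k+1}\ge u_{k+1}$, the first would give $n_{k+1}<\beta n_k$. Hence $u_{k+1}>s_{k+1}$. So $u_0>s_0$ would imply $n_k\ge\beta^kn_0\to\infty$, which is impossible in $V$. We conclude that $u_0\le s_0$. Thus the initial terms lie on the graph of a $1$-Lipschitz map from a subset of $\cR_s$ into $\cR_u$.
\end{proof}

\begin{proposition}[Local escape]\label{p:local}
Let Assumption~\ref{ass} hold, and let $\alpha\in(0,1]$ and $\lambda>0$ be arbitrary. Let $\bar x\in Y(\bar x)$ be a strict saddle of index at least $j$, near which $f$ and $h$ are $C^2$. Then $\bar x$ has an open neighbourhood $U$ such that the initial points of the shadow sequences contained in $U$ form a Lipschitz image of a subset of $\R^{d-j}$.
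\end{proposition}

\begin{proof}
Let $\M$, $\T$ and $\Gamma$ be as in Section~\ref{s:prelim}, and let $\Pi$ be the orthogonal projection onto $\T$. Put
\[
F=\gamma\nabla^2f(\bar x),\quad H=\gamma\nabla^2h(\bar x),\quad P=I+F,\quad Q=I-F-H,\quad S=\gamma\nabla^2_\M\varphi(\bar x).
\]
The matrices $P$ and $Q$ are positive definite. They need not commute, but for every $w\in\R^d$,
\begin{equation}\label{angle}
\langle Pw,Qw\rangle=\|w\|^2-\|Fw\|^2-\langle Pw,Hw\rangle\ge(1+a)(1-a-b)\|w\|^2.
\end{equation}
This inequality takes the place of (H2).

\emph{Step 1: a smooth relation.} For $(x,u)$ near $(\bar x,0)$ in $\R^d\times\T$, define
\[
G(x,u):=\gamma\nabla_u\big[\Psi(x,\Gamma(u))\big]=\gamma\nabla(\varphi\circ\Gamma)(u)+\nabla\Gamma(u)^\top\big(W(\Gamma(u))-W(x)\big).
\]
This map is $C^1$ and vanishes at $(\bar x,0)$, where its derivative is $(\xi,\eta)\mapsto S\eta+\Pi Q(\eta-\xi)$. The derivative is onto $\T$ because $Q$ is invertible. Its kernel
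\[
\cR:=\{(\xi,\eta)\in\R^d\times\T:\ S\eta+\Pi Q(\eta-\xi)=0\}
\]
therefore has dimension $d$. By the implicit function theorem, the zero set of $G$ near $(\bar x,0)$ has a $C^1$ parametrisation $\zeta\mapsto(x(\zeta),u(\zeta))$. It is defined near $0\in\cR$, sends $0$ to $(\bar x,0)$, and its derivative at $0$ is the inclusion of $\cR$. Set
\[
\cA(\zeta):=x(\zeta),\qquad\cB(\zeta):=(1-\alpha)x(\zeta)+\alpha Z^{-1}\Big(Z(x(\zeta))+\lambda\big(\Gamma(u(\zeta))-x(\zeta)\big)\Big).
\]
These maps are $C^1$ near $0$. Writing $r:=\eta-\xi$, their derivatives at $0$ are
\[
A(\xi,\eta)=\xi,\qquad B(\xi,\eta)=\xi+\tau P^{-1}r.
\]

\emph{Step 2: $B-(1+\mathrm i)A$ is invertible.} Let $(\xi,\eta)$ belong to the complexification of $\cR$ and satisfy $\tau P^{-1}r=\mathrm i\xi$. The number
\[
\xi^*Qr=\eta^*Qr-r^*Qr=-\eta^*S\eta-r^*Qr
\]
is real. Hence, with $w=P^{-1}r$, the number $w^*QPw=-\mathrm i\tau^{-1}\xi^*Qr$ has zero real part. Applying \eqref{angle} to the real and imaginary parts of $w$ gives $w=0$. So $r=0$, $\xi=0$ and $\eta=0$. Lemma~\ref{l:relation} therefore applies, and provides $\cR_s$, $K$ and $V$.

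\emph{Step 3: $\dim\cR_s\le d-j$.} On $\R^d\times\T$, consider the quadratic form
\[
\cL(\xi,\eta):=\tfrac12\langle S\eta,\eta\rangle+\tfrac12\langle Qr,r\rangle.
\]
The space $\cR$ is the set on which $\nabla_\eta\cL=0$. Since $\bar x\in Y(\bar x)$, the point $u=0$ minimises $\Psi(\bar x,\Gamma(u))$. Thus $S+\Pi Q|_\T$ is positive semidefinite, that is, $\cL$ is convex in $\eta$. It follows that
\begin{equation}\label{upper}
\cL(\xi,\eta)\le\cL(\xi,\xi)=\tfrac12\langle S\xi,\xi\rangle\qquad\text{if }(\xi,\eta)\in\cR\text{ and }\xi\in\T.
\end{equation}
On $\cR$ we have $S\eta=-\Pi Qr$, so $\langle S\eta,\eta\rangle=\langle S^\dagger\Pi Qr,\Pi Qr\rangle$, where $S^\dagger$ is the pseudoinverse. Hence $|\cL|\le C\|r\|^2$ on $\cR$ for some $C>0$.

We claim that $\cL\ge0$ on $\cR_s$. Given $\zeta\in\cR_s$, let $(\xi(s),\eta(s))=e^{s(K-I)}\zeta$ for $s\ge0$. As $A(K-I)=B-A$ on $\cR_s$, we have $\dot\xi=\tau P^{-1}r$. Using $\nabla_\eta\cL=0$, $\nabla_\xi\cL=-Qr$ and \eqref{angle}, we find a constant $C'>0$ such that
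\[
\frac{d}{ds}\cL(\xi(s),\eta(s))=-\tau\langle Qr,P^{-1}r\rangle\le-C'\,|\cL(\xi(s),\eta(s))|.
\]
If $\cL(\zeta)<0$, this forces $|\cL|$ to grow exponentially along the curve. But the eigenvalues of $K-I$ have nonpositive real parts, so the curve grows at most polynomially. This proves the claim.

Let $\T_-\subseteq\T$ be a $j$-dimensional subspace on which $S$ is negative definite. The claim and \eqref{upper} give $A\cR_s\cap\T_-=\{0\}$. Since $A$ is injective on $\cR_s$, we obtain $\dim\cR_s\le d-j$.

\emph{Step 4: conclusion.} By Lemma~\ref{l:basic}(iii), if $U$ is small enough, every step with $x,x^+\in U$ has $y\in\M$ as close to $\bar x$ as we wish. Write $y=\Gamma(u)$. Lemma~\ref{l:basic}(i) and \eqref{chain} give $G(x,u)=0$. So, for small $U$, we have $(x,u)=(x(\zeta),u(\zeta))$ for some $\zeta\in V$, and then $x=\cA(\zeta)$ and $x^+=\cB(\zeta)$. A shadow sequence contained in $U$ thus produces a sequence $(\zeta^k)\subseteq V$ with $x^0=\cA(\zeta^0)$ and $\cA(\zeta^{k+1})=\cB(\zeta^k)$. Lemma~\ref{l:relation}(ii) and Step 3 finish the proof.
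\end{proof}

\subsection{Global Escape: Davis--Yin Splitting}

In \cite{DD,Atenas}, the iteration map is made a lipeomorphism by taking it close to the identity. Here it is not even continuous. However, only its inverse matters, and monotonicity of the proximal operator controls the inverse.

\begin{lemma}\label{l:inverse}
Let Assumption~\ref{ass} hold with $\alpha\lambda<\tau^\star$. There is $\kappa>0$ such that
\[
\|x^+-\tilde x^+\|\ge\kappa\|x-\tilde x\|\qquad\text{whenever }x^+\in\DY(x)\text{ and }\tilde x^+\in\DY(\tilde x).
\]
In particular, $\DY^{-1}$ maps countably $n$-rectifiable sets to countably $n$-rectifiable sets.
\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence of pairs of steps with $x\ne\tilde x$ and $\|x^+-\tilde x^+\|/\|x-\tilde x\|\to0$. For any quantity, let $\Delta$ denote the difference of its values in the two steps, divided by $\|x-\tilde x\|$. Along a subsequence, $\Delta x\to u$ with $\|u\|=1$, and hence $\alpha\Delta t\to-(1-\alpha)u$. By \eqref{secant}, along a further subsequence,
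\[
\gamma\Delta\nabla f(x)\to p_1,\qquad\alpha\gamma\Delta\nabla f(t)\to-(1-\alpha)p_2,\qquad\gamma\Delta\nabla h(x)\to p_3,
\]
with $p_1,p_2,p_3$ as in \eqref{cq}. Therefore $\Delta W(x)\to q$, and by \eqref{step},
\[
\tau\Delta y=\tau\Delta x+\alpha\Delta Z(t)-\alpha\Delta Z(x)\to\tau u-(1-\alpha)(u+p_2)-\alpha(u+p_1)=-c.
\]
Passing to the limit in Lemma~\ref{l:basic}(ii) gives $\langle c,q\rangle+\frac\theta\tau\|c\|^2\le0$. This contradicts Lemma~\ref{l:omega}(i) and (ii). The inequality just proved says that $\DY^{-1}$ is single-valued and Lipschitz on the range of $\DY$, which gives the last assertion.
\end{proof}

Above the threshold we adapt an idea used for smooth gradient descent by Mu\c{s}at and Boumal \cite{MB1}: preimages of null sets are null for almost every value of a parameter.

\begin{lemma}\label{l:null}
Let Assumption~\ref{ass} hold. For each $\lambda>0$, the map $\DY^{-1}$ preserves null sets for all but countably many $\alpha\in(0,1]$. For $\alpha=1$, it does so for all but countably many $\lambda>0$.
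\end{lemma}

\begin{proof}
The conjugate $\psi=(\gamma g+\frac12\|\cdot\|^2)^*$ is convex and finite, and $\prox_{\gamma g}\subseteq\partial\psi$. For $n\ge1$, let $E_n$ be the set of points $w$ at which $\partial\psi(w)$ is a singleton $\{y\}$ and
\[
\|y'-y\|\le n\|w'-w\|\qquad\text{whenever }\|w'-w\|\le1/n\text{ and }y'\in\partial\psi(w').
\]
By Mignot's theorem, $\bigcup_nE_n$ has full measure. Cut each $E_n$ into countably many pieces of diameter at most $1/n$. On each piece $\prox_{\gamma g}$ is Lipschitz, so it extends to a Lipschitz map on $\R^d$. Composing with the lipeomorphism $W$, we obtain countably many Lipschitz maps $Y_i:\R^d\to\R^d$ such that, for almost every $x$, $Y(x)=\{Y_i(x)\}$ for some $i$. Put
\[
T_i=Z^{-1}\circ\big(Z+\lambda(Y_i-I)\big),\qquad\Phi_i=I+\alpha(T_i-I).
\]
Up to a null set, $\DY^{-1}(E)\subseteq\bigcup_i\Phi_i^{-1}(E)$. When $\alpha=1$, we also have $Z\circ\Phi_i\circ Z^{-1}=I+\lambda(Y_i-I)\circ Z^{-1}$.

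It now suffices to prove the following: if $X:\R^d\to\R^d$ is Lipschitz, then preimages of null sets under $I+\beta X$ are null for all but countably many $\beta$. Let $N_\beta$ be the set of points at which $\nabla X$ exists and $\det(I+\beta\nabla X)=0$. Each point lies in at most $d$ of these sets, so their Gaussian measures sum to at most $d$. Hence $N_\beta$ is null for all but countably many $\beta$. For such $\beta$ and a Borel null set $E$, the area formula gives $\int_{(I+\beta X)^{-1}(E)}|\det(I+\beta\nabla X)|=0$. The integrand is positive almost everywhere, so the preimage is null.
\end{proof}

We can now prove the main result.

\begin{theorem}[Davis--Yin splitting: escape for arbitrary $g$]\label{t:escape}
Let Assumption~\ref{ass} hold, where $\rho_g=+\infty$ is allowed, and let $\alpha\in(0,1]$ and $\lambda>0$. For $1\le j\le d$, let $\mathcal W_j$ be the set of points $x^0$ from which some shadow sequence converges to a strict saddle of index at least $j$ near which $f$ and $h$ are $C^2$.
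\begin{enumerate}
\item[(i)] If $\alpha\lambda<\tau^\star$, then $\mathcal W_j$ is countably $(d-j)$-rectifiable. In particular, $\mathcal W_1$ is Lebesgue null.
\item[(ii)] For each $\lambda>0$, the set $\mathcal W_1$ is null for all but countably many $\alpha\in(0,1]$. For $\alpha=1$, it is null for all but countably many $\lambda>0$.
\end{enumerate}
If, in addition, $f$ and $h$ are $C^2$ and $\varphi$ has the strict saddle property, then for the parameters in (i) or (ii) and almost every $x^0$, the limit of every convergent shadow sequence starting at $x^0$ is a local minimiser of $\varphi$.
\end{theorem}

\begin{proof}
Let $\mathcal S_j$ be the set of saddles described in the statement that satisfy $\bar x\in Y(\bar x)$. By Lemma~\ref{l:basic}(iii), no other such saddle is a limit of a shadow sequence. The neighbourhoods given by Proposition~\ref{p:local} cover $\mathcal S_j$, and we extract a countable subcover $(U_i)$. Let $\Sigma_i$ be the set of initial points of shadow sequences contained in $U_i$. It is countably $(d-j)$-rectifiable.

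A shadow sequence converging to a point of $\mathcal S_j$ eventually stays in some $U_i$, so one of its terms lies in $\Sigma_i$. Hence
\[
\mathcal W_j\subseteq\bigcup_i\bigcup_{k\ge0}(\DY^{-1})^k(\Sigma_i).
\]
Lemma~\ref{l:inverse} gives (i), and Lemma~\ref{l:null} gives (ii). The last assertion follows because limits of shadow sequences are stationary, by Lemma~\ref{l:basic}(iii).
\end{proof}

By Proposition~\ref{p:values}(i), Theorem~\ref{t:escape}(i) contains \cite[Theorem 3]{Atenas}. For definable problems, neither the existence of the limit nor the strict saddle property has to be assumed, once a generic linear term is added.

\begin{corollary}[Generic convergence to local minimisers]\label{c:generic}
Let $f$ and $h$ be definable $C^2$ functions satisfying Assumption~\ref{ass}(i), and let $g$ be any proper, lower semicontinuous, definable function. For almost every $v\in\R^d$, the following holds. If $\varphi_v$ is level-bounded, $\gamma(L_f+L_h)<1$ and $\alpha\lambda<\tau_0^\star$, then from almost every $x^0$, every shadow sequence for the triple $(f,g,h-\langle v,\cdot\rangle)$ converges to a local minimiser of $\varphi_v$.
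\end{corollary}

\begin{proof}
A level-bounded lower semicontinuous function is bounded below, so Assumption~\ref{ass} holds. Combine Lemma~\ref{l:generic}, Theorem~\ref{t:conv} and Theorem~\ref{t:escape}(i).
\end{proof}

\begin{remark}[Sparsity, rank and manifold constraints]
Let $f$ and $h$ be $C^2$. For several standard choices of $g$, \emph{every} stationary point $\bar x$ has an active manifold.
\begin{enumerate}
\item[(a)] For a positive multiple of $\|\cdot\|_0$ or of the rank, the conditions $x_n\to\bar x$ and $\varphi(x_n)\to\varphi(\bar x)$ force $x_n$ to have the support, or the rank, of $\bar x$ for large $n$.
\item[(b)] For a positive multiple of $\sum_i|x_i|^p$ with $0<p<1$, a small nonzero coordinate makes all subgradients large. So the support subspace is active.
\item[(c)] For the indicator function of a closed $C^2$ submanifold, that submanifold is active.
\end{enumerate}
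In these cases, Theorem~\ref{t:escape} shows that $\nabla^2_\M\varphi$ is almost surely positive semidefinite at the limit, with no further condition on the landscape.
\end{remark}

\subsection{Global Escape: Douglas--Rachford and Forward-Backward Splitting}

Theorem~\ref{t:escape}(i) and Proposition~\ref{p:values}(iii) give the following two special cases.

\begin{corollary}\label{c:DR}
Let Assumption~\ref{ass} hold, with $f$ and $h$ of class $C^2$ and $\rho_g=+\infty$ allowed. The set of initial points from which a shadow sequence can converge to a strict saddle is null for:
\begin{enumerate}
\item[(i)] the undamped DR method ($h=0$, $\alpha=1$) with $0<\lambda<1+\gamma\sigma_f$;
\item[(ii)] the relaxed FB method ($f=0$) with $0<\alpha\lambda<1$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{r:boundary}
The endpoint $\alpha\lambda=1$ cannot be included in (ii). Let $\gamma=\alpha=\lambda=1$ and $h(x)=x_2-x_1^2/4$, and let $g$ be the indicator function of $([-1,1]\times\{0\})\cup\{(0,1)\}$. Every point near $(0,2)$ is sent to $(0,1)$, and then to the strict saddle $(0,0)$, where it stays.
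\end{remark}

\section{Sharpness of the Parameter Bounds}\label{s:sharp}

In both constructions below, we replace $(f,g,h)$ by $(\gamma f,\gamma g,\gamma h)$ and so assume that $\gamma=1$.

\subsection{The Relaxation Threshold}

If $\sigma_f\ge L_h+\rho_g$, then $\varphi$ is convex and has no strict saddles. In all other cases, the threshold $\tau^\star$ is exact.

\begin{theorem}[Failure above the threshold]\label{t:sharp-tau}
Let the constants $\sigma_f,L_f,L_h,\rho_g,\gamma$ be as in Assumption~\ref{ass}, with $\sigma_f<L_h+\rho_g$. Let $\alpha\in(0,1]$ and $\alpha\lambda>\tau^\star$. There are functions $f,g,h$ on $\R^2$ satisfying Assumption~\ref{ass} with these constants such that:
\begin{enumerate}
\item[(i)] $f$ and $h$ are $C^\infty$, and $\prox_{\gamma g}$ is single-valued and Lipschitz;
\item[(ii)] $\varphi$ is level-bounded and has the strict saddle property;
\item[(iii)] the shadow sequence converges to a strict saddle from a nonempty open set of initial points.
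\end{enumerate}
\end{theorem}

\begin{proof}
We modify a simple saddle problem so that one step collapses an open set onto the stable line. Interiors of intervals and discs are relative interiors, so the interior of a singleton is the singleton itself.

\emph{Step 1: a singular Jacobian.} By Lemma~\ref{l:omega}(iii) and continuity, there are $p_1,p_2,p_3$ in the interiors of their discs and $\ell\in(0,+\infty)$ such that
\[
\theta\le1/\ell<1-m+b,\qquad\langle c,q\rangle+\|c\|^2/(\tau\ell)<0.
\]
The second inequality says that $-c/\tau$ is interior to $\B_q[0,\ell]$. For $u\neq0$, every interior point of $\B_u[\beta_1,\beta_2]$ equals $Xu$ for some symmetric $X$ with spectrum interior to $[\beta_1,\beta_2]$: take $X$ to be $\frac{\beta_1+\beta_2}2I$ plus a multiple of a reflection. So there are symmetric matrices $F_1,F_2,H,J$, with spectra interior to $[m,a]$, $[m,a]$, $[-b,b]$ and $[0,\ell]$ respectively, such that
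\[
F_1e=p_1,\qquad F_2e=p_2,\qquad He=p_3,\qquad Jq=-c/\tau.
\]
Choose $p$ interior to $[m,a]$ and $p'$ interior to $[-b,b]$ with $q_0:=1-p-p'>1/\ell$. If $\alpha=1$, the vector $p_2$ plays no role and we take $F_2=pI$. The matrix
\[
R:=(I+F_2)^{-1}\big[(1-\tau)I+\alpha F_1+(1-\alpha)F_2+\tau J(I-F_1-H)\big]
\]
satisfies $Re=0$, so it is singular. After conjugating $F_1,F_2,H,J$ by a common rotation, we may assume that the range of $R$ lies in $\R e$.

\emph{Step 2: the base problem.} Take $0<\ell_1<1/q_0<\ell_2<\ell$. Define $f_0=\frac p2\|\cdot\|^2$, $h_0=\frac{p'}2\|\cdot\|^2$, and
\[
g_0(y)=\frac{y_1^2}{2\ell_1}+\frac{y_2^2}{2\ell_2}-\frac12\|y\|^2\ \text{ if }|y_2|\le1,\qquad g_0(y)=+\infty\ \text{ otherwise}.
\]
On this strip, $\varphi_0(y)=\frac12(\ell_1^{-1}-q_0)y_1^2+\frac12(\ell_2^{-1}-q_0)y_2^2$. So $\varphi_0$ is level-bounded, and its stationary points are the strict saddle $0$ and the minimisers $(0,\pm1)$. The function $\psi_0:=(g_0+\frac12\|\cdot\|^2)^*$ is convex and $\ell_2$-smooth, with $\prox_{g_0}=\nabla\psi_0$. Near the line $\R e$ it is quadratic, with Hessian $J_0=\diag(\ell_1,\ell_2)$. For $x\in\R e$, a step of the base problem has
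\[
W(x)=q_0x,\quad t=\nu x,\quad x^+=\mu x,\qquad\text{where }\nu=1-\frac{\lambda(1-\ell_1q_0)}{1+p},\quad\mu=1-\alpha+\alpha\nu.
\]
We choose $\ell_1$ so close to $1/q_0$ that $0<\nu\le\mu<1$. If $\alpha<1$, we also require $\nu\ne\mu^k$ for all $k\ge1$, which excludes only countably many values of $\ell_1$.

\emph{Step 3: the modification.} Fix a $C^\infty$ function $\vartheta:\R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,+\infty)$. For a symmetric matrix $X$ and $\delta>0$, let
\[
\beta_X(x):=\tfrac12\vartheta(\delta\log\|x\|)\langle Xx,x\rangle,\qquad\beta_X(0):=0.
\]
This function is $C^\infty$, equals $\frac12\langle Xx,x\rangle$ near $0$, and is supported in the ball of radius $\exp(-1/\delta)$. As $\delta\to0$, uniformly in $x$, we have $\nabla\beta_X(x)\to0$ and $\nabla^2\beta_X(x)=\vartheta(\delta\log\|x\|)X+O(\delta\|X\|)$. Define
\begin{gather*}
f=f_0+\beta_{F_1-pI}(\cdot-e)+\beta_{F_2-pI}(\cdot-\nu e),\qquad h=h_0+\beta_{H-p'I}(\cdot-e),\\
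\psi=\psi_0+\beta_{J-J_0}(\cdot-q_0e),\qquad g=\psi^*-\tfrac12\|\cdot\|^2.
\end{gather*}
All the spectra involved are interior to their intervals. Hence, for small $\delta$, the functions $f$ and $h$ satisfy Assumption~\ref{ass}(i), and $\psi$ is convex and $\ell$-smooth. Then $\prox_g=\nabla\psi$, and $\psi^*$ is $1/\ell$-strongly convex. Since $1-1/\ell\le1-\theta\le\rho_g$, the function $g$ is $\rho_g$-weakly convex. This proves (i).

As $\psi-\psi_0$ is bounded, $\varphi$ is a bounded perturbation of $\varphi_0$ with the same domain, so it is level-bounded. As $g+\frac12\|\cdot\|^2$ is convex, the stationary points of $\varphi$ are the fixed points of $Y=\nabla\psi\circ W$. This map differs from that of the base problem only near $e$ and $\nu e$, which are not fixed points, and the difference tends to $0$ with $\delta$. So the stationary points are still $0$ and $(0,\pm1)$. For $y$ in the strip near one of them, the point $w=J_0^{-1}y$ is outside the support of $\psi-\psi_0$ and satisfies $\nabla\psi(w)=y$. Hence $\psi^*(y)=\psi_0^*(y)$ and $\varphi(y)=\varphi_0(y)$. This proves (ii).

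\emph{Step 4: the orbits.} The added terms have zero gradient at their centres. So the step from $x=e$ still has $W(x)=q_0e$, $t=\nu e$ and $x^+=\mu e$. For $x$ near $e$, all the maps in \eqref{step} are affine, with $\nabla Z=I+F_1$ near $e$ and $\nabla Z=I+F_2$ near $\nu e$. A direct substitution gives
\[
x^+=\mu e+R(x-e)\in\R e.
\]
The compact set $\{0\}\cup\{\mu^k,\nu\mu^k:k\ge1\}$ does not contain $1$. If $\alpha<1$ it does not contain $\nu$, and if $\alpha=1$ nothing was added at $\nu e$. Therefore, for small $\delta$, the base iteration started at a point of $\R e$ close to $\mu e$ never evaluates a function where it was modified. It coincides with the modified iteration and converges to $0$. This proves (iii).
\end{proof}

\subsection{The Stepsize Bound}

The experiments in \cite{Atenas} show good behaviour for stepsizes far larger than $1/(L_f+L_h)$. The next result shows that no general avoidance theorem holds there, even under (H1) and with convex $f$ and $h$.

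\begin{theorem}[Attracting strict saddles]\label{t:sharp-gamma}
Let $L_f,L_h>0$, $\gamma(L_f+L_h)>1$ and $\bar\tau>0$. On $\R^6$ there are convex quadratics $f$ and $h$, which are $L_f$-smooth and $L_h$-smooth respectively, and a proper lower semicontinuous $g$ with compact domain satisfying (H1), with the following properties. The function $\varphi$ has the strict saddle property, and $0$ is a strict saddle. Whenever $\alpha\lambda<\bar\tau$, the shadow sequence converges to $0$ from every initial point in a neighbourhood of $0$.
\end{theorem}

\begin{proof}
Identify $\R^6$ with $\C^3$. Since $a+b>1$, there is a real diagonal matrix $F$ with distinct diagonal entries such that $0\prec F\prec aI$ and $0\prec I-F\prec bI$. Put $P=I+F=\diag(\pi_1,\pi_2,\pi_3)$ and $u=(1,1,1)/\sqrt3$. For $v\in\C^3$ and $z\in\C$,
\[
\det(zP+I-uv^*)=\prod_{i=1}^3(1+z\pi_i)-\sum_{i=1}^3u_i\bar v_i\prod_{l\ne i}(1+z\pi_l).
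\]
The three products in the sum form a basis of the polynomials of degree at most two. We can therefore choose $v$ such that
\begin{equation}\label{poles}
\det(zP+I-uv^*)=(z+z_0)^3\det P,\qquad z_0:=\exp(\mathrm i\pi/3)/\bar\tau.
\end{equation}
Setting $z=0$ gives $1-v^*u=-\bar\tau^{-3}\det P$. So $v^*u$ is real and larger than $1$. The matrix $Q_0:=vu^*+uv^*-(v^*u)uu^*$ is then Hermitian, and $Q_0u=v$. For large $n\geq1$, the matrix $H:=I-F-Q_0/n$ satisfies $0\prec H\prec bI$. Define $f(x)=\frac12x^*Fx$, $h(x)=\frac12x^*Hx$, and
\[
g(y)=\tfrac12\big(\tfrac1n-1\big)\|y\|^2\ \text{ if }y\in\C u\text{ and }\|y\|\le1,\qquad g(y)=+\infty\ \text{ otherwise}.
\]
Then (H1) holds with $\rho_g=1-1/n$. On the disc $\dom g$, we have $\varphi(y)=\frac{1-v^*u}{2n}\|y\|^2$. So the origin is a strict saddle with active manifold $\C u$. The other stationary points form the boundary circle, and are global minimisers.

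For $x$ near $0$, we have $W(x)=Q_0x/n$ and $Y(x)=nuu^*W(x)=uv^*x$. Thus the iteration is linear near $0$:
\[
x^+=x-\tau P^{-1}(I-uv^*)x.
\]
By \eqref{poles}, its only eigenvalue as a map of $\C^3$ is $1-\tau z_0$. For $0<\tau<\bar\tau$,
\[
|1-\tau z_0|^2=1-\frac\tau{\bar\tau}+\frac{\tau^2}{\bar\tau^2}<1.
\]
Hence the origin attracts a neighbourhood of itself.
\end{proof}

\section{Conclusion}\label{s:conclusion}

Saddle point avoidance for the DY method needs neither weak convexity of the nonsmooth term nor commuting Hessians. It is governed by two inequalities, $\gamma(L_f+L_h)<1$ and $\alpha\lambda<\tau^\star$. The first makes every strict saddle locally unstable, and the second prevents the iteration from collapsing open sets onto stable sets. Each bound is best possible, in the sense of Theorems~\ref{t:sharp-gamma} and~\ref{t:sharp-tau}.

We have not settled the equality cases $\gamma(L_f+L_h)=1$ and $\alpha\lambda=\tau^\star$, apart from the failure exhibited in Remark~\ref{r:boundary}. Our results also say nothing about stationary points that have no active manifold.

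\end{document}
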